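\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lset}{\mathrm{LSE}_T}
\newcommand{\gpos}{\mathrm{GPOS}_T}

\title{Log-sum-exp neural networks and convex functions:
a short proof of universal approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, from first principles, of the theorem of Calafiore,
Gaubert and Possieri that log-sum-exp networks uniformly approximate every
continuous convex function on a compact convex set. The input of each hidden
neuron is written as a difference of two squared distances, scaled and
shifted, and two inequalities compare it with the target. No separation
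theorem, duality, or existence theorem for subgradients is used. Boundary
points, non-Lipschitz functions and domains with empty interior need no
separate treatment.

The same formula bounds the number of neurons in terms of the modulus of
continuity. It also gives, in a few lines, the extension of the theorem to
parameterized networks due to Kim and Kim.
\end{abstract}

\section{Introduction}

\subsection{Motivation and context}

A model that is fitted to data in order to be optimized afterwards is most
useful when it is convex. Log-sum-exp networks are convex for every choice of
their weights. The main result of Calafiore, Gaubert and Possieri
\cite[Thm.~2]{CGP} is that they can approximate any continuous convex function
$f$ on any compact convex set $\K\subset\R^n$.

The proof in \cite{CGP} has three stages. Subgradients and Ascoli's theorem
settle the case where $f$ is Lipschitz and $\K$ has an interior point.
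Moreau--Yosida regularization and Dini's theorem remove the first restriction,
and an extension of $f$ removes the second.

The substance of the theorem is the construction of finitely many affine
functions whose maximum is close to $f$. This problem has been treated under
various hypotheses: in \cite{BGS}, with a rate, for Lipschitz functions; in
\cite{Warin}, for functions that are convex on all of $\R^n$; and in
\cite{Kratsios}, through duality and a minimax theorem, for Lipschitz functions
on compact convex subsets of a Hilbert space.

The simplest earlier argument that we know takes one affine minorant for each
point of $\K$ and extracts a finite subcover; see Pitis \emph{et al.}
\cite[Lemma~1, Thm.~1]{Pitis}, where tangent planes are used. In the generality
of \cite{CGP}, tangent planes may fail to exist at some points. One then invokes
the theorem that a closed convex function is the supremum of its affine
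minorants \cite[Thm.~12.1]{Rock}, which is proved by separating points from the
epigraph. That theorem contains the whole difficulty, as explained in
Remark~\ref{rem:compare}.

\subsection{Contributions}

The purpose of this paper is to prove \cite[Thm.~2]{CGP} by writing the affine
functions down. For a large $\lambda$ and a point $z$ of a finite net of $\K$,
let $c$ be the minimum of $f+\lambda\|\cdot-z\|^2$, attained at $p$. Then
\[
x\mapsto c+\lambda\|x-p\|^2-\lambda\|x-z\|^2
\]
is affine, lies below $f$, and is close to $f$ near $z$. The verification uses
only the definition of convexity and three basic consequences of compactness:
uniform continuity, attainment of extrema, and existence of finite nets.

The ingredients are classical. The point $p$ is Moreau's proximal point, and it
is well known that $2\lambda(z-p)$ is a subgradient of $f$ at $p$
\cite{Moreau}. The value $c$ is the Moreau--Yosida regularization at $z$, which
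\cite{CGP} uses to reduce to the Lipschitz case. Inequality \eqref{eq:kor} below
is the device from the proof of Korovkin's theorem \cite{Korovkin}. Paraboloids
centered on a net serve as basis functions in max-plus approximation
\cite{AGL}. Obtaining supporting hyperplanes by projecting a net on a convex
body goes back to Dudley \cite{Dudley}, and \cite{BGS} has a related
construction for Lipschitz functions. The final passage to a sum of exponentials
is standard and is the same as in \cite{CGP}.

Our contribution is to combine these ideas into a single argument that covers
the general statement, with no reductions and no lemmas. None of the works just
cited is needed to check it.

\subsection{Organization of the paper}

Section~\ref{sec:notation} defines the two classes of models.
Section~\ref{sec:approx} proves the theorem, compares the proof with the
separation argument, and deduces the log-log-convex version.
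Section~\ref{sec:nn} draws two consequences for networks, and
Section~\ref{sec:concl} concludes.

\section{Notation and technical preliminaries}\label{sec:notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner
product and norm. All domains are assumed nonempty. Exponentials, logarithms and
scalar powers of vectors are taken entrywise.

\subsection{The Log-Sum-Exp class of functions}

For $T>0$, the class $\lset$ of \cite{CGP} consists of the functions
\begin{equation}\label{eq:lse}
f_T(x)=T\log\sum_{k=1}^N e^{\ell_k(x)/T},\qquad x\in\R^n,
\end{equation}
where $N\geqslant1$ and each $\ell_k(x)=\langle\alpha^{(k)},x\rangle+\beta_k$ is
an arbitrary affine function.

\subsection{Posynomials}

A posynomial is a finite sum of terms $b\,u_1^{\alpha_1}\cdots u_n^{\alpha_n}$,
with $b>0$ and real exponents, regarded as a function of $u\in\R_{>0}^n$. The
class $\gpos$ consists of the functions $(\psi(u^{1/T}))^T$, where $\psi$ is a
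posynomial. By \eqref{eq:lse}, these are exactly the functions
$\exp f_T(\log u)$ with $f_T\in\lset$.

A set $\mathcal R\subset\R_{>0}^n$ is \emph{log-convex} if $\log\mathcal R$ is
convex. A positive function $\varphi$ on such a set is \emph{log-log-convex} if
$x\mapsto\log\varphi(\exp x)$ is convex on $\log\mathcal R$.

\section{Approximation via $\lset$ and $\gpos$ functions}\label{sec:approx}

\subsection{Approximation of convex functions via $\lset$}

\begin{thm}[Universal approximators of convex functions
{\cite[Thm.~2]{CGP}}]\label{thm:main}
Suppose that $\K\subset\R^n$ is compact and convex, that $f:\K\to\R$ is
continuous and convex, and that $\eps>0$. Then some $T>0$ and some
$f_T\in\lset$ satisfy
\[
|f_T(x)-f(x)|\leqslant\eps\quad\text{for all }x\in\K.
\]
\end{thm}

\begin{proof}
Throughout, $x$ and $y$ range over $\K$. By uniform continuity, there is
$\delta>0$ such that $f(x)-f(y)\leqslant\eps/2$ whenever
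$\|x-y\|\leqslant\delta$. Take $\lambda>0$ with
$\lambda\delta^2\geqslant\max f-\min f$. Then, whether or not
$\|x-y\|\leqslant\delta$,
\begin{equation}\label{eq:kor}
f(y)+\lambda\|x-y\|^2\geqslant f(x)-\eps/2.
\end{equation}
By compactness, there are $z_1,\dots,z_N\in\K$ such that
\begin{equation}\label{eq:net}
\min_k\lambda\|x-z_k\|^2\leqslant\eps/2\quad\text{for all }x.
\end{equation}
Let $c_k$ be the minimum of $f+\lambda\|\cdot-z_k\|^2$ on $\K$, attained at
$p_k$, and put
\begin{equation}\label{eq:ell}
\ell_k\doteq c_k+\lambda\|\cdot-p_k\|^2-\lambda\|\cdot-z_k\|^2.
\end{equation}
The quadratic terms cancel, so $\ell_k$ is affine on $\R^n$.

Since $c_k\geqslant f(p_k)$, inequality \eqref{eq:kor} with $y=p_k$ gives
\begin{equation}\label{eq:low}
\ell_k(x)\geqslant f(x)-\eps/2-\lambda\|x-z_k\|^2.
\end{equation}

By the definition of $c_k$, the convex function $h\doteq f-\ell_k$ satisfies
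$h(p_k)=0$ and $h(y)\geqslant-\lambda\|y-p_k\|^2$. Hence, for $0<t\leqslant1$,
\begin{equation}\label{eq:up}
t\,h(x)\geqslant h\big(p_k+t(x-p_k)\big)\geqslant-\lambda t^2\|x-p_k\|^2.
\end{equation}
Dividing by $t$ and letting $t\to0$ gives $\ell_k(x)\leqslant f(x)$.

Thus all the numbers $\ell_k(x)$ are at most $f(x)$ and, by \eqref{eq:net} and
\eqref{eq:low}, one of them is at least $f(x)-\eps$. The sum in \eqref{eq:lse}
therefore lies between $e^{(f(x)-\eps)/T}$ and $Ne^{f(x)/T}$, that is,
\begin{equation}\label{eq:final}
f(x)-\eps\leqslant f_T(x)\leqslant f(x)+T\log N.
\end{equation}
It remains to take any $T>0$ with $T\log N\leqslant\eps$.
\end{proof}

\begin{rem}
Geometrically, a concave paraboloid centered at $z_k$ is raised until it touches
the graph of $f$, and $\ell_k$ is its tangent plane at the contact point. The
slope comes from the paraboloid, so it is finite wherever the contact occurs.
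The dimension plays no role, and the proof holds verbatim for a compact convex
subset of any real inner product space.
\end{rem}

\begin{rem}[Comparison with the separation argument]\label{rem:compare}
The covering argument recalled in the introduction is very short if one grants
that $f$ is the supremum of its affine minorants. However, that statement is
essentially Theorem~\ref{thm:main} itself: conversely, the tangent planes of the
smooth convex function $f_T-\eps$ are minorants of $f$ whose supremum is within
$2\eps$ of $f$. A fair comparison must therefore include its proof. Written out,
the usual argument has the following steps:
\begin{enumerate}
\item pass to the epigraph in $\R^{n+1}$, and check that it is closed and
convex;
\item show that a point below the graph has a nearest point in this unbounded
set;
\item derive a separating hyperplane by a first-order variation;
\item show that the hyperplane is not vertical, and normalize it to obtain an
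affine minorant;
\item do this at every point of $\K$, form the open sets on which the minorants
are accurate, and extract a finite subcover;
\item pass to a sum of exponentials.
\end{enumerate}
Our proof keeps step~6, and \eqref{eq:up} is the counterpart of step~3. Steps~1
and~4 disappear, and step~2 becomes a minimum over $\K$ itself. Step~5 is
replaced by \eqref{eq:kor} and a net that is fixed before any minorant is
constructed. This last feature is what makes the results of
Section~\ref{sec:nn} immediate.
\end{rem}

The next example shows the construction at a point where $f$ has no supporting
line of finite slope.

\begin{exa}
Let $f(x)=-\sqrt x$ on $[0,1]$. No affine minorant of $f$ agrees with it at
$0$. For the node $z=0$ and $\lambda\geqslant1/4$, the minimizer is
$p=(4\lambda)^{-2/3}$, and \eqref{eq:ell} becomes
\[
\ell(x)=-\frac{\sqrt p}{2}-\frac{x}{2\sqrt p}.
\]
The contact point has moved off the boundary, and the error at $0$ is
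$\frac12(4\lambda)^{-1/3}$, which tends to zero as $\lambda$ grows.
\end{exa}

\subsection{Approximation of log-log-convex functions via $\gpos$}

The log-log-convex version follows by the change of variables used in
\cite[Cor.~1]{CGP}. We make its continuity hypothesis explicit.

\begin{cor}[Universal approximators of log-log-convex functions]
Suppose that $\varphi$ is continuous and log-log-convex on a compact log-convex
set $\mathcal R\subset\R_{>0}^n$, and that $\tilde\eps>0$. Then some $T>0$ and
some $\psi_T\in\gpos$ satisfy
\[
\frac{|\varphi(u)-\psi_T(u)|}{\min(\varphi(u),\psi_T(u))}\leqslant\tilde\eps
\quad\text{for all }u\in\mathcal R.
\]
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to $f(x)=\log\varphi(\exp x)$ on $\log\mathcal R$,
with $\eps=\log(1+\tilde\eps)$, and set $\psi_T(u)=\exp f_T(\log u)$. With
$x=\log u$, the quotient equals
$e^{|f(x)-f_T(x)|}-1\leqslant\tilde\eps$.
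\end{proof}

\section{Relation with feedforward neural networks}\label{sec:nn}

As observed in \cite{CGP}, formula \eqref{eq:lse} describes a network with $N$
exponential hidden neurons and a logarithmic output neuron. Expanding
\eqref{eq:ell} gives its weights and biases:
\begin{equation}\label{eq:weights}
\begin{aligned}
\alpha^{(k)}&=2\lambda(z_k-p_k),\\
\beta_k&=c_k+\lambda\big(\|p_k\|^2-\|z_k\|^2\big).
\end{aligned}
\end{equation}
The derivation of \eqref{eq:final} used nothing about $\lambda>0$ and the nodes
$z_k$ except \eqref{eq:kor} and \eqref{eq:net}. We use this observation twice.

\subsection{Number of hidden neurons}

\begin{prop}\label{prop:rate}
Let $f$ and $\K$ be as in Theorem~\ref{thm:main}. Suppose that $N$ closed balls
of radius $\delta>0$, with centers in $\K$, cover $\K$, and let
\[
\omega\doteq\max\{f(x)-f(y):x,y\in\K,\ \|x-y\|\leqslant\delta\}.
\]
For every $T>0$ there is $f_T\in\lset$, with $N$ terms, such that
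\[
f-2\omega\leqslant f_T\leqslant f+T\log N\quad\text{on }\K.
\]
\end{prop}

\begin{proof}
Let $x,y\in\K$ and $r=\|x-y\|$. If $r\leqslant\delta$, then
$f(x)-f(y)\leqslant\omega$. If $r>\delta$, the point $w=x+(\delta/r)(y-x)$
satisfies
\[
f(x)-\omega\leqslant f(w)\leqslant f(x)+(\delta/r)\big(f(y)-f(x)\big),
\]
so $f(x)-f(y)\leqslant\omega r/\delta\leqslant\omega r^2/\delta^2$. If
$\omega=0$, it follows that $f$ is constant, and we take every $\ell_k$ equal to
that constant. Otherwise, \eqref{eq:kor} and \eqref{eq:net} hold with
$\eps=2\omega$, $\lambda=\omega/\delta^2$ and the centers as nodes, and
\eqref{eq:final} is the claim.
\end{proof}

Proposition~\ref{prop:rate} applies to every continuous convex function. It is
not optimal for Lipschitz functions, for which the order $N^{-2/n}$ is known
\cite{BGS}.

\subsection{Networks depending on a parameter}

Kim and Kim \cite{KK} extended Theorem~\ref{thm:main} to networks whose weights
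are continuous functions of a parameter. Their proof follows the stages of
\cite{CGP} and adds approximate continuous selections of the subdifferential.
With \eqref{eq:weights}, no selection is needed.

\begin{prop}[Kim and Kim \cite{KK}]
Let $\Theta\subset\R^m$ be compact, let $\K\subset\R^n$ be compact and convex,
and let $F:\Theta\times\K\to\R$ be continuous, with every $F(\theta,\cdot)$
convex. Given $\eps>0$, there are $N$ and continuous maps
$\alpha^{(k)}:\Theta\to\R^n$ and $\beta_k:\Theta\to\R$, $k=1,\dots,N$, such that
\[
\Big|T\log\sum_{k=1}^N
e^{(\langle\alpha^{(k)}(\theta),x\rangle+\beta_k(\theta))/T}
-F(\theta,x)\Big|\leqslant\eps
\]
on $\Theta\times\K$, for every $T>0$ with $T\log N\leqslant\eps$.
\end{prop}

\begin{proof}
Since $F$ is bounded and uniformly continuous, one choice of $\delta$, $\lambda$
and $z_1,\dots,z_N$ in the proof of Theorem~\ref{thm:main} serves all the
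functions $F(\theta,\cdot)$. This gives the estimate, with the weights
\eqref{eq:weights}.

The minimizer $p_k(\theta)$ is unique, because
$F(\theta,\cdot)+\lambda\|\cdot-z_k\|^2$ is strictly convex. If
$\theta_j\to\theta$, every cluster point of $p_k(\theta_j)$ minimizes this
function, by continuity of $F$. As $\K$ is compact,
$p_k(\theta_j)\to p_k(\theta)$. Hence $p_k$, $c_k$ and the weights
\eqref{eq:weights} are continuous in $\theta$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The universal approximation theorem for log-sum-exp networks follows from one
formula, \eqref{eq:ell}, and two inequalities. Inequality \eqref{eq:low} uses
only the continuity of the target, and \eqref{eq:up} is the one place where its
convexity enters. Each hidden neuron is obtained from one convex minimization at
a node chosen in advance, so the same proof controls the size of the network and
the dependence of its weights on the target.

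\begin{thebibliography}{11}

\bibitem{CGP}
G.~C. Calafiore, S.~Gaubert, and C.~Possieri, ``Log-sum-exp neural networks and
posynomial models for convex and log-log-convex data,'' arXiv:1806.07850, 2018.

\bibitem{BGS}
G.~Bal\'azs, A.~Gy\"orgy, and C.~Szepesv\'ari, ``Near-optimal max-affine
estimators for convex regression,'' in \emph{Proc. AISTATS}, PMLR vol.~38,
pp.~56--64, 2015.

\bibitem{Warin}
X.~Warin, ``The GroupMax neural network approximation of convex functions,''
arXiv:2206.06622, 2022.

\bibitem{Kratsios}
A.~Kratsios, ``Structure-preserving reconstruction of convex Lipschitz
functionals on Hilbert spaces from finite samples,'' arXiv:2605.08559, 2026.

\bibitem{Pitis}
S.~Pitis, H.~Chan, K.~Jamali, and J.~Ba, ``An inductive bias for distances:
Neural nets that respect the triangle inequality,'' in \emph{Proc. ICLR}, 2020,
arXiv:2002.05825.

\bibitem{Rock}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

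\bibitem{Moreau}
J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,''
\emph{Bull. Soc. Math. France}, vol.~93, pp.~273--299, 1965.

\bibitem{Korovkin}
P.~P. Korovkin, \emph{Linear Operators and Approximation Theory}. Delhi:
Hindustan Publishing Corp., 1960.

\bibitem{AGL}
M.~Akian, S.~Gaubert, and A.~Lakhoua, ``The max-plus finite element method for
solving deterministic optimal control problems: Basic properties and convergence
analysis,'' \emph{SIAM J. Control Optim.}, vol.~47, no.~2, pp.~817--848, 2008.

\bibitem{Dudley}
R.~M. Dudley, ``Metric entropy of some classes of sets with differentiable
boundaries,'' \emph{J. Approx. Theory}, vol.~10, pp.~227--236, 1974.

\bibitem{KK}
J.~Kim and Y.~Kim, ``Parameterized convex universal approximators for
decision-making problems,'' arXiv:2201.06298, 2022.

\end{thebibliography}

\end{document}
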